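# Aggregating Arbitrary Labels: The Exact Limit of Label-Agnostic Bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), an aggregator splits $n$ instances into $m$ bags of size $k$ and reveals the mean label of each bag. Agarwal, Makhija, Saket and Raghuveer bounded the error of linear regression under a well-chosen bagging, assuming linear labels with Gaussian noise, and asked for lower bounds. We determine the exact worst-case error with no assumption on the labels.

For every design $X$ with $d\le m$ columns including an intercept, some randomized label-agnostic bagging gives an unbiased estimate of the full-data least squares solution. For every label vector, its mean squared error is at most
$$\frac{n-m}{(n-d)(m-d+1)}\,\operatorname{tr}\big((X^TX)^{-1}\big)$$
times the optimal squared loss. An explicit example shows that this constant cannot be lowered for any $k\ge2$ and $m\ge d\ge2$, even with adaptive bags and arbitrary estimators. To come within a factor $1+\varepsilon$ of the optimal loss, $(1-1/k)(d-1)/\varepsilon+O(d)$ bags are necessary and sufficient. In contrast, every deterministic bagging, including $k$-means, can lose a factor $k$. The upper bounds extend to kernel ridge regression, generalized linear models and label differential privacy.

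## 1 Introduction

A learner often sees the features of every training instance but receives labels only in aggregate. The instances are divided into disjoint *bags*, and one *bag-label* is released per bag. In LLP this is the average label in the bag. In multiple instance regression (MIR) it is the label of an unidentified random member. A minimum bag size $k$ limits what is disclosed about any one instance.

When the aggregator may choose the bags, the choice affects the quality of the trained model. Agarwal et al. [1] study this choice for a fixed design and labels $y=X\theta_0+\gamma$ with $\gamma\sim\mathcal N(0,\sigma^2I)$. They derive upper bounds on the error, and recommend $k$-means on the features as a *label-agnostic* bagging, meaning one made without seeing the labels. They leave lower bounds and non-linear models for future work.

Labels such as clicks or purchases need not follow a linear model, and a label-agnostic aggregator cannot check whether they do. We therefore ask: how closely can label-agnostic bagging reproduce the model that would have been trained on the individual labels, whatever those labels are?

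**Outline.** Section 1.2 defines the problem and states the results. Section 2.1 reduces arbitrary labels to labels with a known covariance. Section 2.2 treats that case by a determinantal bagging and completes the upper bounds. Section 2.3 proves the lower bounds. The algorithm is in Appendix A.

### 1.1 Related Work

**Aggregate labels.** The closest work is [1]. Its LLP bound is expressed through the condition number of the covariance of the bag centroids, and its bound for random bagging grows with $n$. Javanmard et al. analyse random bags with Gaussian features [2] and adaptively curated bags [3], both in well-specified models. Li et al. [4] and Busa-Fekete et al. [5] prove additive upper and lower bounds for bags of i.i.d. examples. Brahmbhatt et al. [6] preserve the squared loss using aggregates with Gaussian weights. We use a fixed design, plain averages and disjoint bags, and our error is relative to the optimal loss.

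**Querying individual labels.** Relative guarantees are known when the learner may query individual labels. Volume sampling loses a factor $d+1$ with $d$ labels [7]. A factor $1+\varepsilon$ is attainable with $O(d/\varepsilon)$ labels [8], and by an unbiased estimator with $O(d\log d+d/\varepsilon)$ labels [9]. We normalize the parameter error as in the minimax experimental design of Dereziński et al. [10]. For homoscedastic noise, the corresponding subset selection bound appears in [11].

**Techniques.** Volume sampling is analysed through ratios of elementary symmetric polynomials in [12, 13], and Lemma 8 is a finite-$n$ form of an estimate of Guruswami and Sinop [12]. Lemma 7 is an instance of the permutation quadrature of Marcus, Spielman and Srivastava [14], proved through exterior powers as in Hall, Puder and Sawin [15]. The use of Gaussian priors against adaptive measurements is standard [16]. The algorithm uses ideas of Cohen [17] and matrix multiplicative weights [18].

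Our contribution is to tune both the bagging distribution and the estimator to an adversarial covariance, remove that covariance by duality, and construct a design on which the resulting constant is exact.

### 1.2 Our Results

Let $n=mk$ with $k\ge2$. The design $X\in\mathbb R^{n\times d}$ has rank $d$, where $2\le d\le m$, and its column space contains the all-ones vector $\mathbf 1$. The label vector $y\in\mathbb R^n$ is arbitrary, but fixed before any random choices are made. Write
$$\theta^*=X^+y,\qquad L(\theta)=\|X\theta-y\|^2,\qquad L^*=L^*(y)=L(\theta^*),\qquad \phi(X)=\operatorname{tr}\big((X^TX)^{-1}\big),$$
where $X^+$ is the pseudoinverse. The constant in our results is
$$c=\frac{n-m}{(n-d)(m-d+1)}.$$

A *bagging* $B$ is a partition of $[n]$ into bags of size at least $k$. Let $K_B$ be the space of vectors that sum to zero on every bag. Two label vectors have the same LLP bag-labels exactly when their difference lies in $K_B$.

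**Definition 1 (Schemes).** A *linear scheme* draws $B$ from a distribution that does not depend on $y$. It outputs $F_By$, where the matrix $F_B$ vanishes on $K_B$, so the output is a linear function of the bag-labels.

An *adaptive scheme* forms the bags one at a time, using $X$, random coins and the earlier bag-labels. It outputs any measurable function of what it has seen.

Our upper bounds use linear schemes with $m$ bags of size exactly $k$.

#### 1.2.1 LLP, Parameter error

**Theorem 1.**

(a) *For every $X$ there is a linear scheme such that, for all $y$,*
$$\mathbb E\,\hat\theta=\theta^*\qquad\text{and}\qquad \mathbb E\|\hat\theta-\theta^*\|^2\le c\,\phi(X)\,L^*.$$

(b) *For all $k\ge2$, $m\ge d\ge2$ and $c'<c$, there is an $X$ on which no adaptive scheme satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le c'\phi(X)L^*$ for all $y$.*

The labels used to prove (b) follow the Gaussian model of [1]. In the worst case over designs, recovering $\theta^*$ for arbitrary labels is therefore exactly as hard as it is in that model.

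In the model of [1] we have $\mathbb EL^*=(n-d)\sigma^2$, and (a) gives
$$\mathbb E\|\hat\theta-\theta_0\|^2\le\frac{n-d+1}{m-d+1}\,\sigma^2\phi(X).$$
Here $\sigma^2\phi(X)$ is the error without aggregation.

#### 1.2.2 LLP, Squared loss

A scheme has *ratio* $\rho$ if $\mathbb EL(\hat\theta)\le\rho L^*$ for all $y$.

**Theorem 2.**

(a) *For every $X$ there is a linear scheme with ratio*
$$1+(d-1)c\ \le\ \frac{m}{m-d+1}.$$
*The same holds for the ridge and kernel ridge objectives with an unpenalized intercept and any number of features. In that case $d\le m$ is any integer at least the trace of the hat matrix.*

(b) *For all $k\ge 2$ and $m\ge d\ge2$, there is an $X$ on which every adaptive scheme has ratio at least*
$$1+\frac{(d-1)(k-1)}{n-d}=1+(d-1)c\cdot\frac{m-d+1}{m}.$$

(c) *Let $d\to\infty$ and $k=o(\sqrt d)$ be powers of two, and let $n=d^2$. There is an explicit $X$ with entries $\pm1$ and $X^TX=nI$ on which adaptive schemes can improve the constant $c$ in Theorems 1(a) and 2(a) only by a factor $1-o(1)$.*

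Parts (a) and (b) place the worst-case excess ratio between $(1-1/k)(d-1)/m$ and, for $m>2d$, $(1-1/k)(d-1)/(m-2d)$. Hence ratio $1+\varepsilon$ requires $m\ge(1-1/k)(d-1)/\varepsilon$, and $2d$ more bags suffice. Part (c) shows that the obstruction persists without outliers or ill-conditioning.

#### 1.2.3 LLP, Linear queries

Both upper bounds follow from one statement about estimating a linear function $Qy$ of the labels. Let $J=I-\mathbf 1\mathbf 1^T/n$.

**Theorem 3.** *Let $1\le d\le m$. Let $H$ be symmetric with $0\preceq H\preceq I$, $H\mathbf 1=\mathbf 1$ and $\operatorname{tr}H\le d$. For every matrix $Q$ with $n$ columns there is a linear scheme whose output $\hat q$ satisfies*
$$\mathbb E\|\hat q-Qy\|^2\le c\,\|QJ\|_F^2\;y^T(I-H)y\qquad\text{for all }y.$$
*If $QH=Q$, the scheme is also unbiased.*

*A scheme with $(1+\varepsilon)c$ in place of $c$, not necessarily unbiased, can be computed deterministically. The number of arithmetic operations and symmetric eigendecompositions is polynomial in the dimensions and $1/\varepsilon$.*

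A design without an intercept is covered by letting $H$ project onto the span of its columns and $\mathbf 1$. This replaces $d$ by $d+1$.

#### 1.2.4 Deterministic bagging and MIR

The next result shows that the upper bounds need random bags, averaged labels, and a bagging distribution that depends on the query.

**Proposition 4.**

(a) *On the design of Theorem 2(b), every fixed bagging has ratio at least $k$, whatever the estimator.*

(b) *On the same design, with MIR bag-labels, no label-agnostic bagging distribution and estimator has a finite ratio.*

(c) *Let $d=2s$ and $n=s(b+1)$ for integers $s\ge1$ and $b\ge2$. There is an $X$ with the following property. For every distribution over baggings there is a unit vector $a$ in the column space of $X$ such that any estimator of $a^Ty$ with mean squared error at most $\kappa L^*$ for all $y$ has $\kappa\ge(k-1)/b^2$.*

Part (a) applies to the $k$-means and condition number minimizers of [1], however many bags there are. In (c), the choice $k=2$, $b=7$ gives $\kappa\ge1/49$, whereas a distribution tailored to $a$ achieves $\kappa=c<1/d$.

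#### 1.2.5 Privacy and GLMs

A release is $(\epsilon,\delta)$-*label-DP* if it is $(\epsilon,\delta)$-differentially private with respect to changing one label. The negative log-likelihood of a canonical generalized linear model (GLM), with or without a penalty, has the form $\mathcal L(\theta)=\Psi(\theta)-y^TX\theta$.

**Corollary 5.**

(a) *Let $|y_i|\le R$, $0<\epsilon,\delta<1$ and $\alpha^2>8R^2\ln(1.25/\delta)/\epsilon^2$. Add independent $\mathcal N(0,\alpha^2/k^2)$ noise to the bag-labels in Theorem 1(a). The release is $(\epsilon,\delta)$-label-DP, and*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\phi(X)\Big(cL^*+\frac{\alpha^2}{k}\cdot\frac{n-d+1}{m-d+1}\Big).$$

(b) *Suppose $\Psi(\theta)-\frac12\theta^T\Gamma\theta$ is convex for some $\Gamma\succ0$. Then some label-agnostic bagging distribution and estimator satisfy, for all $y$,*
$$\mathbb E\mathcal L(\hat\theta)-\min\mathcal L\le\frac c2\operatorname{tr}(X\Gamma^{-1}X^T)\,L^*.$$

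## 2 Utility analysis

In Sections 2.1 and 2.2, fix $H$ and $Q$ as in Theorem 3. Put $G=I-H$ and $V=\ker G$, so that $\mathbf 1\in V$ and $\dim V\le d$. A *covariance* will mean a positive semidefinite matrix $\Sigma$ whose kernel is exactly $V$.

For a linear scheme, let $D_B=Q-F_B$ be its error matrix. The scheme is *exact* if every $D_B$ in its support vanishes on $V$. It is unbiased if $\mathbb ED_B=0$.

### 2.1 Reduction to a known covariance

**Lemma 6.** *Fix a family of allowed baggings. Suppose that for every covariance $\Sigma$, some exact linear scheme satisfies*
$$\mathbb E\operatorname{tr}(D_B\Sigma D_B^T)\le\kappa\operatorname{tr}(G\Sigma).$$
*Then a single exact linear scheme satisfies $\mathbb E\|D_By\|^2\le\kappa\,y^TGy$ for all $y$. If the given schemes are unbiased, it can be taken unbiased.*

*Proof.* Let $\mathcal C$ be the set of symmetric operators $M$ on $V^\perp$ such that $\mathbb E[D_B^TD_B]\preceq M$ for some exact linear scheme. In the unbiased case, use only unbiased schemes. We must show that $\kappa G\in\mathcal C$.

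The set $\mathcal C$ is convex. Indeed, mix two schemes and replace the error matrix by its conditional mean given $B$. This preserves all the constraints, and by Jensen's inequality it does not increase $\mathbb E\|D_By\|^2$.

The set $\mathcal C$ is also closed. Take schemes witnessing a convergent sequence in $\mathcal C$, and let $p_B$ denote their probabilities. There are finitely many baggings and $\sum_Bp_B\|D_B\|_F^2$ is bounded. So along a subsequence, all $p_B$ and all $\sqrt{p_B}D_B$ converge. If $p_B$ has a positive limit, then $D_B$ converges. Otherwise $p_BD_B\to0$, and discarding $B$ can only reduce the limit of $\mathbb E[D_B^TD_B]$. The remaining baggings give the required limiting scheme.

If $\kappa G\notin\mathcal C$, strict separation gives a symmetric $\Sigma$ on $V^\perp$ with
$$\kappa\operatorname{tr}(G\Sigma)<\inf_{M\in\mathcal C}\operatorname{tr}(M\Sigma).$$
Since $\mathcal C$ is nonempty and closed under adding positive semidefinite operators, $\Sigma\succeq0$. Since all members of $\mathcal C$ are positive semidefinite, the strict inequality survives adding a small multiple of the identity on $V^\perp$ to $\Sigma$. The result is a covariance that contradicts the hypothesis. ∎

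### 2.2 A determinantal bagging approach

In this section all baggings have $m$ bags of size $k$. Then $K_B\subseteq\mathbf 1^\perp$ has dimension $\nu=n-m$. Let $N_B\in\mathbb R^{n\times\nu}$ have orthonormal columns spanning $K_B$.

> **Algorithm 1: Determinantal bagging**
>
> **Input:** A covariance $\Sigma$, with $\Lambda=\Sigma^+$.
>
> **Steps:**
> 1. Draw $B$ with probability proportional to $\det(N_B^T\Lambda N_B)$.
> 2. Let $\hat y$ minimize $z^T\Lambda z$ over all $z$ that have the observed bag-labels.
> 3. Output $Q\hat y$.

Minimizing over $y+K_B$ gives
$$y-\hat y=C_B\Lambda y,\qquad C_B=N_B(N_B^T\Lambda N_B)^{-1}N_B^T.$$
This is therefore an exact linear scheme, with $D_B=QC_B\Lambda$. Since $\Lambda\Sigma\Lambda=\Lambda$ and $C_B\Lambda C_B=C_B$,
$$D_B\Sigma D_B^T=QC_BQ^T.\tag{1}$$

We bound $\mathbb EC_B$ with two lemmas. Let $e_j$ denote the $j$-th elementary symmetric polynomial, applied to a list of numbers or to the eigenvalues of an operator.

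**Lemma 7.** *For a uniformly random bagging $B$ and every symmetric operator $A$ on $\mathbf 1^\perp$,*
$$\mathbb E\det(N_B^TAN_B)=e_\nu(A)\Big/\binom{n-1}{\nu}.$$

*Proof.* Let $\omega_B\in\bigwedge^\nu(\mathbf 1^\perp)$ be the wedge product of the columns of $N_B$. It is a unit vector, determined by $B$ up to sign. The symmetric operator $\mathbb E[\omega_B\omega_B^T]$ has trace one and commutes with all permutations of the instances.

The exterior powers of the standard representation $\mathbf 1^\perp$ of the symmetric group are irreducible [19, Proposition 3.12]. Hence $\mathbb E[\omega_B\omega_B^T]=I/\binom{n-1}{\nu}$. Finally, $\det(N_B^TAN_B)=\langle\omega_B,(\bigwedge^\nu A)\omega_B\rangle$ and $\operatorname{tr}\bigwedge^\nu A=e_\nu(A)$. ∎

Since $\Lambda$ has rank at least $n-d\ge\nu$, we have $e_\nu(\Lambda)>0$. So Step 1 is well defined.

**Lemma 8.** *For every covariance $\Sigma$ and $\Lambda=\Sigma^+$,*
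$$\frac{e_{\nu-1}(\Lambda)}{e_\nu(\Lambda)}\le c\operatorname{tr}(G\Sigma).$$

*Proof.* Let $r=n-d$, and let $\sigma_1,\dots,\sigma_r$ be the $r$ smallest positive eigenvalues of $\Sigma$. On nonnegative lists, $e_\nu/e_{\nu-1}$ is nondecreasing in each variable, because $e_{\nu-1}^2\ge e_\nu e_{\nu-2}$ in the remaining variables. We may therefore set all eigenvalues of $\Lambda$ other than $1/\sigma_1,\dots,1/\sigma_r$ to zero. As $r-\nu=m-d$, this gives
$$\frac{e_{\nu-1}(\Lambda)}{e_\nu(\Lambda)}\le\frac{e_{\nu-1}(1/\sigma_1,\dots,1/\sigma_r)}{e_\nu(1/\sigma_1,\dots,1/\sigma_r)}=\frac{e_{m-d+1}(\sigma_1,\dots,\sigma_r)}{e_{m-d}(\sigma_1,\dots,\sigma_r)}.$$

By Newton's inequalities, $e_j/\binom rj$ is log-concave in $j$, so
$$\frac{e_{j+1}}{e_j}\le\frac{r-j}{(j+1)r}\,e_1.$$
For $j=m-d$ the right side equals $c\sum_{i\le r}\sigma_i$.

In an eigenbasis of $\Sigma$ on $V^\perp$, the diagonal entries of $G$ lie in $[0,1]$ and sum to $\operatorname{tr}G\ge r$. Hence $\operatorname{tr}(G\Sigma)\ge\sum_{i\le r}\sigma_i$. ∎

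*Proof (of Theorem 3).* Fix a covariance $\Sigma$. Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $\Lambda$ on $\mathbf 1^\perp$, and let $\lambda_{-i}$ be the list of eigenvalues with $\lambda_i$ omitted. Take the gradient of the identity in Lemma 7 at $A=\Lambda$, and divide by the identity itself:
$$\frac{\sum_BN_B\operatorname{adj}(N_B^T\Lambda N_B)N_B^T}{\sum_B\det(N_B^T\Lambda N_B)}=\sum_i\frac{e_{\nu-1}(\lambda_{-i})}{e_\nu(\Lambda)}\,v_iv_i^T=:\bar C.\tag{2}$$
Since $e_{\nu-1}(\lambda_{-i})\le e_{\nu-1}(\Lambda)$, Lemma 8 gives
$$\bar C\preceq c\operatorname{tr}(G\Sigma)\,J.\tag{3}$$

On the left of (2), the baggings with nonzero determinant contribute exactly $\mathbb EC_B$ under Algorithm 1. For any other bagging, the adjugate is positive semidefinite and its columns lie in $\ker(N_B^T\Lambda N_B)=\ker(\Lambda N_B)$. Its contribution is therefore positive semidefinite and annihilated by $\Lambda$. It follows that
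$$\mathbb EC_B\preceq\bar C\qquad\text{and}\qquad\mathbb E[C_B]\,\Lambda=\bar C\Lambda=\Lambda\bar C.$$

Combining the first relation with (1) and (3),
$$\mathbb E\operatorname{tr}(D_B\Sigma D_B^T)\le c\,\|QJ\|_F^2\operatorname{tr}(G\Sigma).$$
If $QH=Q$, the rows of $Q$ lie in $V$, and the second relation gives $\mathbb ED_B=Q\Lambda\bar C=0$. Lemma 6 now gives the required scheme. The computational claim is proved in Appendix A. ∎

*Proof (of Theorems 1(a) and 2(a)).* For Theorem 1(a), take $H=XX^+$ and $Q=X^+$. Then $QH=Q$, $\|QJ\|_F^2\le\phi(X)$ and $y^TGy=L^*$.

For Theorem 2(a), consider the objective $\|X\theta-y\|^2+\theta^T\Omega\theta$, where $\Omega\succeq0$ and $\Gamma=X^TX+\Omega\succ0$. Take $H=X\Gamma^{-1}X^T$ and $Q=\Gamma^{-1/2}X^T$. The objective equals
$$y^T(I-H)y+\|\Gamma^{1/2}\theta-Qy\|^2.$$
We have $0\preceq H\preceq I$, and an unpenalized intercept gives $H\mathbf 1=\mathbf 1$. So $\|QJ\|_F^2=\operatorname{tr}H-1\le d-1$, and $\hat\theta=\Gamma^{-1/2}\hat q$ has ratio $1+(d-1)c$. Kernel ridge regression is the case where the penalized columns form a square root of the kernel matrix. ∎

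*Proof (of Corollary 5).* (a) The bagging does not depend on $y$, and the vector of bag-labels has $\ell_2$-sensitivity $2R/k$. Privacy follows from the Gaussian mechanism [20, Theorem A.1].

The release has the same law as the noiseless release for $y+\xi$, where $\xi\sim\mathcal N(0,\frac{\alpha^2}{k}I)$. Given $\xi$, the estimator is unbiased for $\theta^*+X^+\xi$. Its error is therefore at most
$$c\,\phi(X)\Big(L^*+(n-d)\frac{\alpha^2}k\Big)+\phi(X)\frac{\alpha^2}k,$$
which is the stated bound.

(b) Apply Theorem 3 with $H=XX^+$ and $Q=\Gamma^{-1/2}X^T$. Let $\hat\theta$ minimize $\Psi(\theta)-\hat q^T\Gamma^{1/2}\theta$. Then $\Gamma^{1/2}(\hat q-Qy)$ is a subgradient of $\mathcal L$ at $\hat\theta$. Strong convexity gives $\mathcal L(\hat\theta)-\min\mathcal L\le\frac12\|\hat q-Qy\|^2$. ∎

*Remark.* Lemma 7 has an analogue for the coordinate subspaces of $\mathbb R^n$, since $e_\nu(A)$ is the sum of the principal $\nu\times\nu$ minors of $A$. The same proof then gives an unbiased estimator from $m$ individually queried labels, with ratio $1+dc\le(m+1)/(m-d+1)$.

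### 2.3 Lower bounds

In this section $V$ is the column space of $X$ and $H$ is the projection onto it. We write $\mathbf e_i$ for the standard basis vectors. For a matrix $Q$ with rows $a_j^T$ and a covariance $\Sigma$, define
$$\beta_\Sigma(B)=\sum_j\sup\big\{(a_j^Tz)^2:\ z\in K_B,\ z^T\Sigma^+z\le1\big\}\in[0,\infty].$$

**Lemma 9.** *If an adaptive scheme satisfies $\mathbb E\|\hat q-Qy\|^2\le\kappa L^*(y)$ for all $y$, then $\kappa\operatorname{tr}\Sigma\ge\min_B\beta_\Sigma(B)$ for every covariance $\Sigma$.*

*Proof.* Draw $y\sim\mathcal N(0,\Sigma+\tau H)$, so that $\mathbb EL^*(y)=\operatorname{tr}\Sigma$. Fix the coins of the scheme. Whether it produces a given sequence of bags is determined by the bag-labels of those bags. So, given the transcript, $y$ is Gaussian on a coset of $K_B$, with precision equal to the restriction of the form $\Sigma^++H/\tau$ to $K_B$.

The conditional variance of $a_j^Ty$ is thus
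$$\max\big\{(a_j^Tz)^2:\ z\in K_B,\ z^T(\Sigma^++H/\tau)z\le1\big\}.$$
The conditional mean squared error of any estimator is at least the sum of these variances. That sum increases to $\beta_\Sigma(B)$ as $\tau\to\infty$, and there are finitely many baggings. ∎

Below we use $\Sigma=I-H$ and write $\beta$ for $\beta_\Sigma$. Then $z^T\Sigma^+z=L^*(z)$, and the lemma reads
$$\kappa\,(n-d)\ge\min_B\beta(B).\tag{4}$$
For $\tau\ge1$, the labels in the proof are then a random linear signal plus standard Gaussian noise.

**The extremal design.** Put $s=d-1$. Call the instances $1,\dots,s$ *special* and the others *ordinary*, and let
$$V=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_s,\mathbf 1).$$
Then $L^*(z)$ is the sum of squared deviations of the ordinary coordinates of $z$ from their mean.

*Proof (of Theorem 1(b)).* Define $a\in V$ by letting $a^Tz$ be the mean of the special coordinates of $z$ minus the mean of the ordinary ones. Then $\|a\|^2=n/(s(n-s))$. Extend $u_1=a/\|a\|$ to an orthonormal basis $u_1,\dots,u_d$ of $V$. For $\eta>0$, set
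$$X=[\eta u_1,u_2,\dots,u_d],\qquad Q=X^+.$$
The first row of $Q$ is $u_1^T/\eta$, and $\phi(X)=\eta^{-2}+s$.

Consider any bagging $B$. If two special instances $i,j$ share a bag, then $z=\mathbf e_i-\mathbf e_j$ lies in $K_B$, with $L^*(z)=0$ and $Qz\ne0$. Hence $\beta(B)=\infty$.

Otherwise, let $k_i\ge k$ be the size of the bag containing the special instance $i$. Define $z\in K_B$ to be $1$ at each special $i$, to be $-1/(k_i-1)$ on the rest of its bag, and to be $0$ elsewhere. Its ordinary coordinates sum to $-s$, so
$$a^Tz=\frac n{n-s},\qquad L^*(z)=\sum_{i\le s}\frac1{k_i-1}-\frac{s^2}{n-s}\le\frac{sk(m-s)}{(k-1)(n-s)}.$$
The first row of $Q$ alone now gives
$$\beta(B)\ge\frac1{\eta^2}\cdot\frac{s(n-s)}n\cdot\frac{n^2}{(n-s)^2}\cdot\frac{(k-1)(n-s)}{sk(m-s)}=\frac1{\eta^2}\cdot\frac{n-m}{m-d+1}.$$

By (4), a guarantee with $\kappa=c'\phi(X)$ forces $c'\ge c/(1+s\eta^2)$. If $c'<c$, this fails for small $\eta$. ∎

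For the squared loss, let the rows of $Q$ be any orthonormal basis of $V$. Then $L(\hat\theta)-L^*=\|QX\hat\theta-Qy\|^2$, so a scheme with ratio $1+\kappa$ satisfies (4).

*Proof (of Theorem 2(b)).* Use the same $V$, with a basis that contains $\mathbf e_1,\dots,\mathbf e_s$. Fix any bagging, and let $k_i$ be the size of the bag of the special instance $i$. Let $z^{(i)}\in K_B$ be $1$ at $i$, be $-1/(k_i-1)$ on the rest of that bag, and be $0$ elsewhere. Then $\mathbf e_i^Tz^{(i)}=1$ and $L^*(z^{(i)})\le1/(k-1)$. So $\beta(B)\ge s(k-1)$, and (4) gives the claim. ∎

*Proof (of Theorem 2(c)).* We use the classical dual BCH construction. Index the rows by $(g,h)\in\mathbb F_d^2$ and the columns by $t\in\mathbb F_d$, and set
$$X_{(g,h),t}=(-1)^{\operatorname{Tr}(gt+ht^3)}.$$
The columns are distinct additive characters of $\mathbb F_d^2$, so $X^TX=nI$. The column $t=0$ is the intercept.

Weil's bound [21, Theorem 5.38] gives $\big|\sum_t(-1)^{\operatorname{Tr}(gt+ht^3)}\big|\le2\sqrt d$ for $(g,h)\ne(0,0)$. With the intercept removed, each row therefore has squared norm $s=d-1$. For $d\ge4$, distinct rows have inner product at most $2\sqrt d-1\le\mu s$, where $\mu=2/\sqrt d$.

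Let $u_1,\dots,u_s$ be the non-constant columns, normalized. Given $B$, let $P$ be the projection that averages within bags, and put $w_j=\|Pu_j\|^2$. There are at most $m$ bags $B_l$, so
$$\sum_jw_j\le\sum_l\frac{s\,(1+(|B_l|-1)\mu)}{n}\le s\Big(\frac1k+\mu\Big).$$

The vector $z=(I-P)u_j\in K_B$ has $u_j^Tz=\|z\|^2=1-w_j$. Hence $L^*(z)\le\|z\|^2-(u_j^Tz)^2=w_j(1-w_j)$, and the row $u_j^T$ contributes at least $1/w_j-1$ to $\beta(B)$. By convexity,
$$\beta(B)\ge s\Big(\frac k{1+k\mu}-1\Big)=(1-o(1))\,s(k-1).$$

Since $d=o(m)$, we have $c(n-d)=(1+o(1))(k-1)$. So (4) gives $\kappa\ge(1-o(1))(d-1)c$. The claim for the parameter error follows because $\|\hat\theta-\theta^*\|^2=(L(\hat\theta)-L^*)/n$ and $\phi(X)=d/n$. ∎

*Proof (of Proposition 4).* (a) Take $z^{(1)}$ from the proof of Theorem 2(b). The label vectors $\pm z^{(1)}$ have the same bag-labels, and their fitted values at instance $1$ are $\pm1$. For one of them, $\mathbb EL(\hat\theta)-L^*\ge1\ge(k-1)L^*$.

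(b) The label vectors $\pm\mathbf e_1$ both have $L^*=0$. With probability at least $1-1/k$, instance $1$ does not supply its bag-label, and the two cannot be distinguished. One of them therefore has positive expected loss.

(c) Let the columns of $X$ be the indicators of $s$ special instances and of $s$ disjoint groups of $b$ ordinary instances. If two special instances $i,j$ share a bag with positive probability, take $a=\mathbf e_i$. The label vectors $\pm(\mathbf e_i-\mathbf e_j)$ then rule out every finite $\kappa$.

Otherwise, at least $s(k-1)$ of the $sb$ ordinary instances always share a bag with a special one. Some ordinary instance $i$ does so with probability at least $(k-1)/b$. Let $a$ be the normalized indicator of its group, and draw
$$y=g_0\mathbf e_i+\sqrt\tau\sum_{j\le s}g_j\mathbf e_j$$
with independent standard Gaussians $g_0,\dots,g_s$. Then $\mathbb EL^*\le1$ and $a^Ty=g_0/\sqrt b$.

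When $i$ shares a bag with a special $j$, the learner sees $g_0$ only through $g_0+\sqrt\tau g_j$. The conditional variance of $a^Ty$ is then $\tau/((1+\tau)b)$. Letting $\tau\to\infty$ gives $\kappa\ge(k-1)/b^2$. ∎

*Remark.* The two reductions also identify the optimum for each individual design. Suppose $Q$ is injective on $V$, as it is for both of our error measures. If $\beta_\Sigma(B)$ is finite, then $K_B\cap V=\{0\}$, so $C_B$ is defined and $\beta_\Sigma(B)=\operatorname{tr}(QC_BQ^T)$. By (1) and Lemmas 6 and 9, the least achievable $\kappa$ is
$$\sup_\Sigma\ \min_B\ \frac{\beta_\Sigma(B)}{\operatorname{tr}\Sigma},$$
and a linear scheme with bags of size at least $k$ attains it. Adaptive bags and non-linear estimators thus give no improvement on any design.

## 3 Conclusion

We determined the exact worst-case parameter error of label-agnostic bagging for linear regression in LLP. The guarantee needs no model for the labels, and the Gaussian model of [1] is already a worst case for it. A comparable guarantee for arbitrary labels is out of reach for any single bagging, and for MIR.

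Several questions remain. For the squared loss, our upper and lower bounds on the excess differ by the factor $m/(m-d+1)$, which matters when $m$ is close to $d$. Our estimator is built from generalized least squares fits, and we do not know whether the plain bag-level loss of [1] attains the same constant. Finally, our algorithm has a large polynomial running time and gives up exact unbiasedness. A fast unbiased version would be useful.

## Appendix A: Missing proofs

We prove the computational claim of Theorem 3. Put $\kappa=c\|QJ\|_F^2$. If $\kappa=0$, then $Qy$ depends only on the mean label and any bagging works, so assume $\kappa>0$.

**Lemma 10.** *Given a covariance $\Sigma$, one can find in polynomially many operations a bagging with $\det(N_B^T\Lambda N_B)>0$ and $\operatorname{tr}(QC_BQ^T)\le\kappa\operatorname{tr}(G\Sigma)$.*

*Proof.* A uniform bagging has $N_B=\pi N$, where $N$ is fixed and $\pi$ is a uniform permutation matrix. We fix $\pi$ one value at a time. Given the values fixed so far, write
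$$\mathbb E\det\big(N^T\pi^T(\Lambda+xQ^TQ)\pi N\big)=p_0+p_1x+\cdots.$$
Both $p_0$ and $p_1$ are nonnegative. Initially $p_0>0$ and $p_1/p_0=\operatorname{tr}(Q\bar CQ^T)\le\kappa\operatorname{tr}(G\Sigma)$, by (2) and (3).

The pair $(p_0,p_1)$ is the average of the pairs for the possible next values. So some next value keeps $p_0>0$ and does not increase $p_1/p_0$. Once $\pi$ is fixed, this ratio is $\operatorname{tr}(QC_BQ^T)$.

It remains to compute the conditional expectation at $x=0,\dots,\nu$ and interpolate. We follow the approach of [17]. Write $\pi=\pi_0\pi_1$, where $\pi_0$ is one completion and $\pi_1$ uniformly permutes the $f$ free coordinates. We may assume $f\ge2$. Factor $\pi_0^T(\Lambda+xQ^TQ)\pi_0=S^TS$.

Let the columns of $U$ be an orthonormal basis of the sum-zero vectors on the free coordinates. Then $\pi_1=I-UU^T+UOU^T$, where $O$ is the matrix of $\pi_1$ in the standard representation. Put $Z=S(I-UU^T)N$ and $Y=\operatorname{diag}(SU,\,N^TU)$, and define
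$$\Delta(T)=\det\left(\begin{pmatrix}I&-Z\\Z^T&0\end{pmatrix}+YTY^T\right).$$
The determinant we must average is $\Delta(T_O)$, where $T_O=\begin{pmatrix}0&-O\\O^T&0\end{pmatrix}$.

By multilinearity and Cauchy–Binet, $\Delta(T)$ is a fixed linear combination of the minors of $T$. Each minor of $T_O$ is zero or, up to sign, a product of two minors of $O$. The minors of $O$ are the matrix entries of the exterior powers of the standard representation, which are irreducible and pairwise non-isomorphic [19, Proposition 3.12 and Exercise 4.6].

By Schur orthogonality, a minor of $T_O$ has nonzero mean only if it is principal and uses the same number $j$ of indices from each block. Its mean is then $1/\binom{f-1}j$. Hence
$$\mathbb E\,\Delta(T_O)=\sum_{j=0}^{f-1}\binom{f-1}j^{-1}[u^jv^j]\,\Delta\big(\operatorname{diag}(uI,vI)\big),$$
and these coefficients are found by bivariate interpolation. ∎

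*Proof (of the computational claim of Theorem 3).* We work on $V^\perp$, where $G$ is invertible, and use matrix multiplicative weights [18]. Let $0<\varepsilon\le1$ and $w=2n/\varepsilon$.

In round $t$, let $W_t$ be $\exp\big(\frac\varepsilon w\sum_{i<t}M_i\big)$ normalized to trace one. Apply Lemma 10 to
$$\Sigma=G^{-1/2}\Big(W_t+\frac\varepsilon nI\Big)G^{-1/2}.$$
For the resulting bagging $B$, set $D_t=QC_B\Lambda$ and $M_t=\kappa^{-1}G^{-1/2}D_t^TD_tG^{-1/2}$.

By (1), $\operatorname{tr}\big((W_t+\frac\varepsilon nI)M_t\big)\le1+\varepsilon$. Thus $\operatorname{tr}(W_tM_t)\le1+\varepsilon$ and $0\preceq M_t\preceq wI$. By the Golden–Thompson inequality, each round multiplies $\operatorname{tr}\exp\big(\frac\varepsilon w\sum_iM_i\big)$ by at most
$$1+\frac{(e^\varepsilon-1)(1+\varepsilon)}w\le\exp\Big(\frac{\varepsilon(1+\varepsilon)^2}w\Big).$$
After $\ell=\lceil2n\ln n/\varepsilon^3\rceil$ rounds,
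$$\lambda_{\max}\Big(\frac1\ell\sum_{t\le\ell}M_t\Big)\le(1+\varepsilon)^2+\frac{w\ln n}{\varepsilon\ell}\le1+4\varepsilon.$$

Use the bagging and estimator of a uniformly random round, averaging the estimators of rounds that share a bagging. This linear scheme has error at most $(1+4\varepsilon)\kappa\,y^TGy$ for every $y$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎
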